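\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\GRA}{GRA}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\bfseries The complexity of equilibrium problems without the Lipschitz-type condition in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, up to logarithmic factors, how many strongly convex programs are needed to solve an equilibrium problem to accuracy $\varepsilon$ when the Lipschitz-type condition is replaced by H\"older continuity of order $\tau\in(0,1)$. For monotone bifunctions the answer is $\varepsilon^{-2/\tau^2}$, and a restarted golden ratio algorithm attains it. For pseudomonotone bifunctions the answer is $\varepsilon^{-2/\tau-2/\tau^2}$. The lower bounds hold for every randomized algorithm, even one that is given the entire function $f(x,\cdot)$ at many points $x$ per iteration. In contrast, $O(\varepsilon^{-2/\tau})$ programs suffice for saddle point problems and for the dual (Minty) form of a monotone problem. Thus monotone equilibrium problems are polynomially harder than both, and pseudomonotone problems are harder still.
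\end{abstract}

\section{Introduction}

The equilibrium problem (EP) asks for a point $\bar x$ of a convex set $C$ with $f(\bar x,y)\ge0$ for all $y\in C$. It contains variational inequalities, saddle point problems and Nash equilibrium problems \cite{BO}. Most explicit methods for it minimize, at each step, a function $f(x,\cdot)$ plus a quadratic term. The extragradient method \cite{QMN} solves two such programs per iteration. Vinh \cite{Vinh} reduced this to one by adapting the golden ratio algorithm of Malitsky \cite{Mal}; see \cite{STV} for recent progress on that algorithm. Both methods rely on the Lipschitz-type condition of Mastroeni \cite{Mas}. In \cite{Vinh} this condition is avoided only for strongly pseudomonotone bifunctions, and its removal for the basic algorithm is left open. A natural substitute, used for example in \cite{HV}, is H\"older continuity of $f$.

The number of programs per iteration is only half of the cost of a method. The other half is the number of iterations. The inexact-model framework of Stonyakin et al.\ \cite{Sto} bounds it for abstract monotone bifunctions, but for the dual problem $f(y,\bar x)\le\varepsilon$ rather than for the EP itself. For Lipschitz monotone variational inequalities this distinction costs at most a logarithmic factor \cite{Dia}. The known lower bounds \cite{NY,OX} concern first-order oracles. Those of \cite{ZHZ,LRS} allow proximal steps or local computations, for saddle point problems with smooth coupling. None of these results settles the following question.

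\medskip
\noindent{\bf Question.} {\it Without the Lipschitz-type condition, how many strongly convex programs are needed in total to find $x\in C$ with $f(x,y)\ge-\varepsilon$ for all $y\in C$? Is the golden ratio algorithm optimal?}
\medskip

We answer it for $\tau$-H\"older bifunctions on bounded sets, for every $0<\tau<1$. In the table below, $\widetilde\Omega$ hides a power of $\ln(1/\varepsilon)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class of bifunctions & Sufficient & Necessary\\
\midrule
monotone & $O(\varepsilon^{-2/\tau^2})$ & $\widetilde\Omega(\varepsilon^{-2/\tau^2})$\\
pseudomonotone & $O(\varepsilon^{-2/\tau-2/\tau^2})$ & $\widetilde\Omega(\varepsilon^{-2/\tau-2/\tau^2})$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds are the main results. They place no restriction on the subproblems, step sizes, inertia or memory of the method. The exponent $2/\tau^2$ exceeds the exponent $2/\tau$ that suffices for saddle point problems and for the dual problem. To our knowledge, these separations have not been observed before.

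Section 2 fixes the notation and the model of computation. Section 3 presents the algorithms and their complexity. Section 4 proves the two lower bounds. Section 5 compares them with saddle point problems and the dual problem, and Section 6 concludes.

\section{Preliminaries}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$ with diameter at most $D$, and $f:C\times C\to\mathbb R$. We consider the problem
\begin{equation}\label{EP}
\text{find }\bar x\in C\text{ such that }f(\bar x,y)\ge0\quad\forall y\in C,
\end{equation}
with solution set $\Sol(C,f)$. Put $\Gap(x)=\sup_{y\in C}(-f(x,y))$. A point $x\in C$ with $\Gap(x)\le\varepsilon$ is an \emph{$\varepsilon$-solution}. We write $a_+=\max\{a,0\}$ and $[a]_0^1=\min\{a_+,1\}$.

With $\varphi=(1+\sqrt5)/2$, the golden ratio algorithm of \cite{Vinh} for a bifunction $h$ reads
\begin{equation}\label{gra}
x^k=\frac{(\varphi-1)y^k+x^{k-1}}{\varphi},\qquad
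y^{k+1}=\argmin_{y\in C}\Big\{\lambda h(y^k,y)+\frac12\|y-x^k\|^2\Big\}.
\end{equation}
It was analyzed there under the Lipschitz-type condition
\begin{equation}\label{lip}
h(x,y)+h(y,z)\ge h(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 .
\end{equation}

\begin{definition}
The bifunction $f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.
\end{definition}

\begin{definition}\label{model}
An \emph{$(N,M)$-algorithm} knows $C$ and works in $N$ rounds. In each round it chooses at most $M$ points $x\in C$ and receives the entire function $f(x,\cdot)$ for each of them. It then outputs a point of $C$. Its choices may depend arbitrarily on the answers from earlier rounds, and measurably on a random seed.
\end{definition}

\begin{remark}
A method that solves $N$ programs, each built from a new function $f(x,\cdot)$ and any earlier ones, is an $(N,1)$-algorithm. This covers \eqref{gra} as well as extragradient, Popov, subgradient and cutting plane methods. A backtracking linesearch along a segment with at most $M$ trials takes one round. Exact resolvent steps, which are themselves equilibrium problems, are not counted as single programs.
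\end{remark}

We will use two standard facts.

\begin{lemma}[\cite{BS}]\label{exist}
If $f$ is continuous and pseudomonotone, and $f(x,\cdot)$ is convex with $f(x,x)=0$ for every $x\in C$, then $\Sol(C,f)\ne\emptyset$.
\end{lemma}

\begin{lemma}[\cite{BC}]\label{prox}
Let $\psi:C\to\mathbb R$ be convex and continuous, and let $p$ minimize $\psi+\frac12\|\cdot-x\|^2$ on $C$. Then $\psi(p)-\psi(z)\le\langle p-x,z-p\rangle$ for all $z\in C$.
\end{lemma}

\section{Algorithms without the Lipschitz-type condition}

\subsection{The restarted golden ratio algorithm}

Fix $0<\tau<1$ and $L>0$. Our conditions are:
\begin{itemize}
\item[(A1)] $f(x,x)=0$ for all $x\in C$;
\item[(A2)] $f(x,\cdot)$ is convex for all $x\in C$;
\item[(A3)] $|f(x,y)-f(x',y')|\le L(\|x-x'\|^\tau+\|y-y'\|^\tau)$ for all $x,y,x',y'\in C$.
\end{itemize}

\begin{example}
On $C=[-1,1]$, the bifunction $f(x,y)=|x+y|-2|x|$ is monotone and satisfies (A1)--(A3). It violates \eqref{lip} for $z=x=-y$ near $0$. On $C=[0,1]$, the monotone bifunction $f(x,y)=x^\tau-y^\tau$ satisfies (A1)--(A3), but $f(0,\cdot)$ has no subgradient at $0$.
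\end{example}

Replacing $C$ by $C/D$ and $f$ by $f(Dx,Dy)/(LD^\tau)$, we assume in this section that $L=D=1$ and $0<\varepsilon\le1$. In general, $\varepsilon$ must be read as $\varepsilon/(LD^\tau)$.

For $a\in C$, $d>0$ and an integer $n\ge1$, run $n$ steps of \eqref{gra} with
\[
x^0=y^1=a,\qquad \lambda=\tfrac14\rho^{2-\tau},\qquad \rho=d/\sqrt n,
\]
and set $\GRA(h,a,d,n)=\frac1n\sum_{k=2}^{n+1}y^k$. This costs $n$ strongly convex programs.

\begin{algo}[Restarted golden ratio algorithm]\label{alg1}\mbox{}\\
{\bf Initialization:} Take $a^0\in C$. Let $J$ be the least integer with $2^{-J\tau}\le\varepsilon/2$. Put $\theta=2^{-(1-\tau)/2}$ and
\[
d_j=2^{-j},\quad \varepsilon_j=(1-\theta)\theta^{J-1-j}\varepsilon,\quad
\mu_j=\frac{\varepsilon_j}{4d_j},\quad
n_j=\Big\lceil\big(320\,d_j^{\tau-1}/\varepsilon_j\big)^{2/\tau}\Big\rceil .
\]
{\bf Iterative Step:} For $j=0,\dots,J-1$, define
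\[
g_j(y)=\sum_{i=0}^j\frac{\mu_i}2\|y-a^i\|^2,\qquad h_j(x,y)=f(x,y)+g_j(y)-g_j(x),
\]
and compute $a^{j+1}=\GRA(h_j,a^j,d_j,n_j)$.\\
{\bf Output:} $a^J$.
\end{algo}

\begin{remark}
Accumulating quadratic terms is the recursive regularization of Allen-Zhu \cite{AZ}; see also \cite{DD,CL}. Treating a H\"older bound as a quadratic bound with an additive error goes back to \cite{DGN}. The energy estimate below follows \cite{Mal,Vinh}.
\end{remark}

\subsection{Convergence analysis}

\begin{lemma}\label{energy}
Assume (A1)--(A3), and let $h(x,y)=f(x,y)+g(y)-g(x)$ with $g$ convex and continuous. Suppose that either $d=1$ and $z\in C$, or $z\in\Sol(C,h)$ and $\|a-z\|\le d$. Then the iterates defining $\GRA(h,a,d,n)$ satisfy
\[
-\frac1n\sum_{k=2}^{n+1}h(y^k,z)\le10\,(d/\sqrt n)^\tau .
\]
\end{lemma}

\begin{proof}
Continue \eqref{gra} beyond step $n$ for the analysis. Put $e_k=\|x^k-z\|^2$ and $s_k=\|y^k-y^{k-1}\|$. By (A3),
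\begin{equation}\label{mixed}
\big|[h(x,v)-h(x,u)]-[h(x',v)-h(x',u)]\big|\le2\|x-x'\|^\tau .
\end{equation}
Lemma \ref{prox} gives
\begin{equation}\label{opt}
\lambda[h(y^k,y^{k+1})-h(y^k,u)]\le\langle y^{k+1}-x^k,u-y^{k+1}\rangle\quad\forall u\in C.
\end{equation}
Let $k\ge2$. Add \eqref{opt} at step $k$ with $u=z$ to \eqref{opt} at step $k-1$ with $u=y^{k+1}$. Using \eqref{mixed} and $y^k-x^{k-1}=\varphi(y^k-x^k)$, we get
\[
-\lambda h(y^k,z)\le\langle y^{k+1}-x^k,z-y^{k+1}\rangle+\varphi\langle y^k-x^k,y^{k+1}-y^k\rangle+2\lambda s_k^\tau .
\]
Since $x^{k+1}=x^k+\varphi^{-2}(y^{k+1}-x^k)$ and $2-\varphi^{-2}=\varphi$,
\begin{align*}
2\langle y^{k+1}-x^k,z-y^{k+1}\rangle&=\varphi^2(e_k-e_{k+1})-\varphi\|y^{k+1}-x^k\|^2,\\
2\langle y^k-x^k,y^{k+1}-y^k\rangle&\le\|y^{k+1}-x^k\|^2-s_{k+1}^2 .
\end{align*}
Also $4\lambda s_k^\tau=\rho^{2-\tau}s_k^\tau\le\rho^2+s_k^2$. Hence
\[
-2\lambda h(y^k,z)\le\varphi^2(e_k-e_{k+1})+s_k^2-s_{k+1}^2+\rho^2,
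\]
and summation yields
\begin{equation}\label{sum}
-2\lambda\sum_{k=2}^{n+1}h(y^k,z)\le\varphi^2e_2+s_2^2+d^2 .
\end{equation}

If $d=1$, the right-hand side is at most $\varphi^2+2\le5d^2$. In the other case, \eqref{mixed} gives $h(a,y^2)-h(a,z)\ge h(z,y^2)-2d^\tau\ge-2d^\tau$. Then \eqref{opt} at step $1$ shows that $\|y^2-z\|^2+s_2^2\le d^2+4\lambda d^\tau\le2d^2$. By convexity, $\varphi^2e_2\le\varphi d^2+\|y^2-z\|^2$. So the right-hand side of \eqref{sum} is again at most $5d^2$. Dividing by $2\lambda n$ completes the proof.
\end{proof}

\begin{theorem}\label{upmono}
Let $f$ be monotone and satisfy (A1)--(A3). Then Algorithm \ref{alg1} returns an $\varepsilon$-solution after at most $c_\tau\varepsilon^{-2/\tau^2}$ strongly convex programs, where $c_\tau$ depends only on $\tau$.
\end{theorem}

\begin{proof}
Each $h_j$ is monotone, so Lemma \ref{exist} provides $p^j\in\Sol(C,h_j)$. The function $h_j(p^j,\cdot)$ is $\mu_j$-strongly convex and has minimum $0$ at $p^j$. Therefore
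\begin{equation}\label{growth}
-h_j(y,p^j)\ge h_j(p^j,y)\ge\frac{\mu_j}2\|y-p^j\|^2\quad\forall y\in C.
\end{equation}

\noindent{\bf Step 1:} We show by induction that $\|a^j-p^j\|\le d_j$. This is clear for $j=0$. If it holds for $j$, then Lemma \ref{energy}, \eqref{growth} and Jensen's inequality give
\begin{equation}\label{half}
\|a^{j+1}-p^j\|^2\le\frac{20}{\mu_j}\Big(\frac{d_j}{\sqrt{n_j}}\Big)^\tau\le d_{j+1}^2 .
\end{equation}
If $j+1<J$, apply \eqref{growth} to $h_{j+1}$ with $y=p^j$, and use $h_j(p^{j+1},p^j)\le0$. This gives
\[
\|p^{j+1}-p^j\|^2+\|p^{j+1}-a^{j+1}\|^2\le\|p^j-a^{j+1}\|^2\le d_{j+1}^2 .
\]
The induction is complete, and we have also shown $\|p^{j+1}-p^j\|\le d_{j+1}$.

\smallskip\noindent{\bf Step 2:} Let $p=p^{J-1}$. By Step 1, $\|p-a^i\|\le2d_i$ for $i<J$. Thus $\|\nabla g_{J-1}(p)\|\le\sum_i2\mu_id_i\le\varepsilon/2$. For $y\in C$, divide the inequality $h_{J-1}(p,p+t(y-p))\ge0$ by $t$, use (A1)--(A2), and let $t\downarrow0$. We obtain
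\[
f(p,y)\ge-\langle\nabla g_{J-1}(p),y-p\rangle\ge-\varepsilon/2 .
\]
By \eqref{half} and (A3), $f(a^J,y)\ge-\varepsilon/2-d_J^\tau\ge-\varepsilon$.

\smallskip\noindent{\bf Step 3:} Since $d_j^{\tau-1}=\theta^{-2j}$ and $2^{J-1}\le(2/\varepsilon)^{1/\tau}$,
\[
\frac{d_j^{\tau-1}}{\varepsilon_j}=\frac{\theta^{J-1-j}\,2^{(J-1)(1-\tau)}}{(1-\theta)\varepsilon}\le\frac{\theta^{J-1-j}}{1-\theta}\Big(\frac2\varepsilon\Big)^{1/\tau}.
\]
Summing a geometric series gives $\sum_jn_j\le c_\tau\varepsilon^{-2/\tau^2}$.
\end{proof}

\subsection{An algorithm for pseudomonotone problems}

Quadratic regularization does not preserve pseudomonotonicity. For this class we use a fixed-step form of the linesearch method of \cite{QMN}, with a projection onto a level set as in \cite{IS}.

\begin{algo}\label{alg2}\mbox{}\\
{\bf Initialization:} Take $x^0\in C$ and put $r=(\varepsilon/4)^{1/\tau}$.\\
{\bf Iterative Step:} Compute $y^k=\argmin_{y\in C}\{f(x^k,y)+\frac\varepsilon2\|y-x^k\|^2\}$. If $f(x^k,y^k)\ge-\varepsilon/2$, output $x^k$. Otherwise put $w^k=(1-r)x^k+ry^k$, and let $x^{k+1}$ be the projection of $x^k$ onto $C_k=\{u\in C:f(w^k,u)\le0\}$.
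\end{algo}

\begin{theorem}\label{uppseudo}
Let $f$ be pseudomonotone and satisfy (A1)--(A3). Then Algorithm \ref{alg2} outputs an $\varepsilon$-solution $x^k$ with $k\le(4/\varepsilon)^{2/\tau+2/\tau^2}$.
\end{theorem}

\begin{proof}
At termination, $f(x^k,y)\ge f(x^k,y^k)-\varepsilon/2\ge-\varepsilon$ for all $y\in C$. Before termination, (A3) gives $f(w^k,y^k)\le-\varepsilon/4$. The point $w=(1-r)x^{k+1}+ry^k$ then satisfies
\[
-\|x^{k+1}-x^k\|^\tau\le-\|w-w^k\|^\tau\le f(w^k,w)\le-r\varepsilon/4 .
\]
So each step has length at least $(\varepsilon/4)^{1/\tau+1/\tau^2}$. A solution $z$ exists by Lemma \ref{exist}, and it lies in every $C_k$ by pseudomonotonicity. Hence $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|x^{k+1}-x^k\|^2$, and the squared step lengths sum to at most $1$.
\end{proof}

\section{Optimality of the algorithms}

Theorems \ref{upmono} and \ref{uppseudo} give gaps of order $N^{-\tau^2/2}$ and $N^{-\tau^2/(2+2\tau)}$ after $N$ programs. We now show that neither exponent can be improved.

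\subsection{Monotone problems}

The difficulty is that a large gap is visible. If $\Gap(x)>\varepsilon$, then $f(x,\cdot)$ exhibits a point $y$ with $f(x,y)<-\varepsilon$, and the algorithm can exploit it. We need a long supply of such points that say nothing about the solution.

Our construction has two parts. The first is a monotone system of prices, which always makes one of the known directions, or the next one in a fixed order, profitable. It comes from the game in which the larger number wins, played on a binary tree; such games were used against the double oracle method in \cite{ZS}. Monotonicity also forces a few later directions to carry prices. The second part conceals each of them behind a chain that can be explored only one link per round. Chains with small offsets are a classical device \cite{NY,Nem}.

Let $\ell\ge5$ be an integer and put
\[
n=2^\ell,\qquad R=n^{\tau/2},\qquad\delta=\frac1{24\ell^2}.
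\]
We take $\ell$ so large that $R\ge8\ell^2$. We then fix $\gamma>0$ so small that
\begin{equation}\label{gamma}
n^{3/2}\gamma\le\delta/4,\qquad\sqrt n\,(n^{3/2}\gamma)^{1-\tau}\le1 .
\end{equation}

\paragraph{The prices.}
Number the nodes of the complete binary tree with $\ell$ levels by $1,\dots,n-1$ in preorder, and add an isolated root $n$. The set $T(i)$ consisting of $i$ and its descendants is an interval of integers beginning with $i$. Each node belongs to at most $\ell$ of these sets. Let $\kappa_i=3\delta\operatorname{depth}(i)$, where roots have depth $0$. For a probability vector $p=(p_0,\dots,p_n)$, put
\[
(Up)_i=\sum_{l\in T(i)}p_l\quad(1\le i\le n),\qquad
(Ap)_i=\sum_{l=0}^n\operatorname{sign}(l-i)\,p_l\quad(0\le i\le n).
\]
Given $X\in\mathbb R^n_+$, consider the following system for a probability vector $p$ and $c\in\mathbb R^n_+$:
\begin{equation}\label{VI}
c=\delta^{-1}(Up-X-\kappa)_+,\qquad\langle Ap+U^{\mathsf T}c,\,p'-p\rangle\ge0\ \text{ for all probability vectors }p'.
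\end{equation}
As $A$ is skew-symmetric, this is a continuous monotone variational inequality in $p$. It has a solution by Lemma \ref{exist}. We write $\bar X_i=\min\{X_i,1\}$.

\begin{lemma}\label{price}
The vector $c=c(X)$ is uniquely determined by $X$, and the following hold.
\begin{enumerate}
\item[\rm(1)] $\langle c(X)-c(X'),X-X'\rangle\le-\delta\|c(X)-c(X')\|^2$. In particular, $c$ is $\delta^{-1}$-Lipschitz.
\item[\rm(2)] $c(X)=c(\bar X)$. If $X_i\ge1$ then $c_i=0$. If $X_n\ge1$ then $c=0$.
\item[\rm(3)] $c_i\le2$, $\ \sum_ic_i\le\ell/\delta$, and $\sum_ic_i(X_i+\delta c_i)\le1$.
\item[\rm(4)] Let $1\le i\le n$, and suppose $X_j\le\delta$ for all $j\ge i$. Then $c_j>0$ for at most $2\ell$ indices $j\ge i$, and $c_j\ge1/(2\ell)$ for some $j\le i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(p,c)$ and $(p',c')$ solve \eqref{VI} for $X$ and $X'$. Adding the two variational inequalities gives $\langle c-c',U(p-p')\rangle\le0$. The map $(\cdot)_+$ is firmly nonexpansive, so
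\[
\delta\|c-c'\|^2\le\langle c-c',U(p-p')-(X-X')\rangle\le-\langle c-c',X-X'\rangle .
\]
This also proves uniqueness.

(2) The first two claims follow from $(Up)_i\le1$. If $X_n\ge1$, then $p_n=1$ and $c=0$ solve \eqref{VI}.

(3) Since $\langle Ap,p\rangle=0$, the variational inequality says that
\begin{equation}\label{kkt}
(Ap)_l+(U^{\mathsf T}c)_l\ge\langle c,Up\rangle\quad(0\le l\le n),\quad\text{with equality if }p_l>0 .
\end{equation}
Taking $l=0$ gives $\langle c,Up\rangle\le1$. If $c_i>0$, then $X_i+\delta c_i\le(Up)_i$. Together with $\sum_i(Up)_i\le\ell$, this proves the last two claims. If $c_i>0$, there is also $l\in T(i)$ with $p_l>0$, so $c_i\le(U^{\mathsf T}c)_l\le2$ by \eqref{kkt}.

(4) Call $j\ge i$ a \emph{head} if it is a root or its parent is smaller than $i$. The parent of a head is a proper ancestor of $i$, because the sets $T(\cdot)$ are intervals. So there are at most $2\ell$ heads, and their subtrees cover $\{i,\dots,n\}$. For $j\ge i$,
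\[
(Up)_j\le X_j+\kappa_j+\delta c_j\le\kappa_j+3\delta\le3\delta\ell .
\]
A child $j'$ of such a node has $(Up)_{j'}\le\kappa_j+3\delta=\kappa_{j'}$, so $c_{j'}=0$. Hence among the nodes $j\ge i$ only heads can have positive price. Moreover, $\sum_{l\ge i}p_l\le6\delta\ell^2=1/4$, which gives $(Ap)_i\le-1/2$. By \eqref{kkt}, $(U^{\mathsf T}c)_i\ge1/2$. This is a sum of at most $\ell$ prices $c_j$, all with $j\le i$.
\end{proof}

\paragraph{The feasible set.}
Let $K$ be a large integer, to be chosen later. We use words over the alphabet $\{1,\dots,K\}$, and $w|k$ denotes the prefix of $w$ of length $k$. Take orthonormal vectors $e_{i,w}$, where $1\le i\le n$ and $w$ has length between $1$ and $n$. For $w$ of length $n$, put
\[
v_{i,w}=R\Big(e_{i,w}+\frac1{\sqrt n}\sum_{k=1}^{n-1}e_{i,w|k}\Big).
\]
Let $C_0$ be the simplex with vertices $0$ and all the $v_{i,w}$. Its points have nonnegative coordinates and norm at most $\sqrt2R$, so its diameter is at most $2R$.

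The bifunction depends on secret words $s_1,\dots,s_n$ of length $n$. Define
\[
\xi_{i,k}(x)=\sqrt n\,\langle x,e_{i,s_i|k}\rangle\quad(1\le k<n),\qquad\xi_{i,n}(x)=\langle x,e_{i,s_i}\rangle .
\]
If $x=\sum\alpha_{i,w}v_{i,w}\in C_0$, then
\begin{equation}\label{mass}
\xi_{i,k}(x)=R\sum_{w:\ w|k=s_i|k}\alpha_{i,w}.
\end{equation}
Thus $R\ge\xi_{i,1}\ge\dots\ge\xi_{i,n}\ge0$ on $C_0$. Put
\[
m_{i,k}(x)=\min_{1\le j\le k}\{\xi_{i,j}(x)+j\gamma\},\qquad X_i(x)=m_{i,n}(x).
\]
These functions are concave and $\sqrt n$-Lipschitz, with values in $[0,2R]$. Also $\xi_{i,n}\le X_i\le\xi_{i,n}+n\gamma$, and different $X_i$ depend on disjoint sets of coordinates. Hence $X=(X_1,\dots,X_n)$ satisfies $\|X(x)\|\le2R$ and
\begin{equation}\label{X1}
\|X(x)-X(x')\|\le\min\{\sqrt n\,\eta,\ \eta+n^{3/2}\gamma\}\quad\text{if }\|x-x'\|\le\eta .
\end{equation}
Use the first bound and \eqref{gamma} when $\eta\le n^{3/2}\gamma$, and the second bound otherwise. We get
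\begin{equation}\label{X2}
\min\{1,\|X(x)-X(x')\|\}\le2\eta^\tau .
\end{equation}

\paragraph{The bifunction.}
The following quantities are functions of $x\in C_0$. Let $c_i=c_i(X(x))$ and
\[
P_{i,0}=0,\qquad P_{i,k}=\delta^{-1}(X_i+\delta c_i-m_{i,k})_+,\qquad q_{i,k}=P_{i,k}-P_{i,k-1}.
\]
Then $q_{i,k}\ge0$ and $\sum_kq_{i,k}=P_{i,n}=c_i$. Moreover,
\begin{equation}\label{water}
m_{i,k}\ge X_i+\delta(c_i-P_{i,k}),\quad\text{with equality if }q_{i,k}>0 .
\end{equation}
With the convention $X_0=\delta$, put
\[
\chi_i=\Big[\frac2\delta\max_{i-1\le j\le n}X_j-1\Big]_0^1,\qquad\beta_i=1-\chi_i+2\delta c_i .
\]
The factor $\chi_i$ decides whether the word $s_i$ is disclosed. Finally, define
\begin{align}
\Phi(x,y)&=\sum_{i=1}^n\sum_{k=1}^nq_{i,k}(x)\min\big\{m_{i,k}(y),\ \chi_i(x)X_i(y)+\beta_i(x)\big\},\label{Phi}\\
f_0(x,y)&=\Phi(x,x)-\Phi(x,y).\notag
\end{align}
Conditions (A1) and (A2) clearly hold. If $q_{i,k}(x)>0$, then $X_i(x)<1$ by Lemma \ref{price}(2). So \eqref{water} shows that for $y=x$ the minimum in \eqref{Phi} equals $m_{i,k}(x)$. By Lemma \ref{price}(3),
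\begin{equation}\label{diag}
\Phi(x,x)=\sum_{i,k}q_{i,k}(x)m_{i,k}(x)\le1 .
\end{equation}

\begin{lemma}\label{mono}
The bifunction $f_0$ is monotone on $C_0$.
\end{lemma}

\begin{proof}
Let $F_i(x,y)$ be the contribution of the index $i$ to $f_0(x,y)$. Fix $i$ and drop it from the notation. Unprimed quantities are evaluated at $x$, and primed ones at $y$. We have $\chi X'+\beta\ge\bar X'+2\delta c$, and $m_k'\ge\bar X'+\delta(c'-P_k')$ by \eqref{water}. Hence
\[
\min\{m_k',\chi X'+\beta\}\ge\bar X'+\delta(c'-P_k')-\delta(c'-2c)_+ .
\]
Put $E_k=P_k-P_k'$ and $e=E_n=c-c'$. When $q_k>0$ we have $m_k=\bar X+\delta(c-P_k)$. Therefore
\[
F(x,y)\le c(\bar X-\bar X')+\delta\sum_kq_k(e-E_k)+\delta c(c'-2c)_+ .
\]
Add the same inequality with $x$ and $y$ interchanged, and note that
\begin{gather*}
\sum_k(q_k-q_k')(e-E_k)=e^2-\sum_k(E_k-E_{k-1})E_k\le\frac{e^2}2,\\
c(c'-2c)_++c'(c-2c')_+\le\frac{e^2}4 .
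\end{gather*}
This gives $F(x,y)+F(y,x)\le e(\bar X-\bar X')+\frac34\delta e^2$. The sum of these bounds over $i$ is nonpositive by Lemma \ref{price}(1)--(2).
\end{proof}

\begin{lemma}\label{gap}
For every $x\in C_0$ we have $\sum_{i:\,c_i(x)>0}\beta_i(x)\le4\ell$. If $X_n(x)<\delta$, then $C_0$ has a vertex $v$ such that
\[
f_0(x,\alpha v)\le1-\frac{\alpha R}{2\ell}\quad\forall\alpha\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $i_*=1+\max\{0\le j\le n:X_j(x)\ge\delta\}$. Then $\chi_i(x)=1$ for $i\le i_*$, and $X_j(x)<\delta$ for $j\ge i_*$. By Lemma \ref{price}(4), at most $2\ell$ indices have both $\chi_i<1$ and $c_i>0$. Since $2\delta\sum_ic_i\le2\ell$, the first claim follows.

If $X_n(x)<\delta$, then $i_*\le n$, and there is $j\le i_*$ with $c_j(x)\ge1/(2\ell)$. Take $v=v_{j,s_j}$. All terms in \eqref{Phi} are nonnegative, so $\Phi(x,\alpha v)\ge c_j(x)X_j(\alpha v)\ge\alpha R/(2\ell)$. Now use \eqref{diag}.
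\end{proof}

\begin{lemma}\label{holder}
We have $|f_0|\le2\ell R/\delta$, and $f_0$ satisfies (A3) with constant $144\,\ell R/\delta^2$.
\end{lemma}

\begin{proof}
The first claim follows from $0\le\Phi\le2R\sum_ic_i$. Write $\Phi=V+W$, where
\begin{gather*}
V=\sum_ic_i(x)\chi_i(x)X_i(y),\qquad W=\sum_{i,k}q_{i,k}(x)\psi_{i,k},\\
\psi_{i,k}=\min\{m_{i,k}(y)-\chi_i(x)X_i(y),\ \beta_i(x)\}.
\end{gather*}
Then $\beta_i\ge\psi_{i,1}\ge\dots\ge\psi_{i,n}\ge0$. By Lemmas \ref{price}(3) and \ref{gap}, $0\le W\le8\ell$.

Take two pairs $(x,y)$ and $(x',y')$. Primes now denote values at the second pair, and $\Delta$ denotes the absolute difference of the two values. Put
\begin{align*}
\eta&=\max\{\|x-x'\|,\|y-y'\|\},\\
u&=\max\{\|X(x)-X(x')\|,\|X(y)-X(y')\|\}.
\end{align*}
The definitions and Lemma \ref{price}(1) give $\|c-c'\|\le u/\delta$, $\Delta\chi_i\le2u/\delta$ and $\Delta\beta_i\le4u/\delta$. Consequently,
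\[
\Delta\big(\chi_i(x)X_i(y)\big)\le\frac{5Ru}\delta,\qquad
\Delta P_{i,k}\le\frac{2u+\sqrt n\,\eta}\delta,\qquad
\Delta\psi_{i,k}\le\sqrt n\,\eta+\frac{9Ru}\delta .
\]
Since $\|X(y)\|\le2R$, we obtain $\Delta V\le2Ru/\delta+5\ell Ru/\delta^2\le7\ell Ru/\delta^2$.

Indices with $c_i=0$ contribute a nonpositive amount to $W-W'$. For every other index, summation by parts gives
\[
\sum_kq_{i,k}\psi_{i,k}-\sum_kq_{i,k}'\psi_{i,k}'\le\beta_i\max_k\Delta P_{i,k}+c_i'\max_k\Delta\psi_{i,k}.
\]
Sum over these indices, using Lemma \ref{gap} and $\sum_ic_i'\le\ell/\delta$. Then interchange the two pairs. We get
\[
\Delta W\le\frac{5\ell\sqrt n\,\eta}\delta+\frac{17\ell Ru}{\delta^2}.
\]
If $u\ge1$ we use the bound on $\Phi$ instead, and if $\sqrt n\,\eta\ge1$ we use $\Delta W\le8\ell$. In all cases,
\[
\Delta\Phi\le\frac{24\ell}{\delta^2}\Big(R\min\{1,u\}+\min\{1,\sqrt n\,\eta\}\Big)\le\frac{72\,\ell R}{\delta^2}\,\eta^\tau,
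\]
by \eqref{X2} and $(\sqrt n\,\eta)^\tau=R\eta^\tau$. Apply this to both terms of $f_0$.
\end{proof}

For $0\le t\le n$, let $\mathcal K_t$ consist of the complete words $s_1,\dots,s_t$ and the first $t$ letters of all the other words. For $t\ge1$, call $x\in C_0$ \emph{$t$-blind} if $\xi_{i,t}(x)\le\gamma$ for all $i\ge t$. This property depends on the secret words only through $\mathcal K_t$.

\begin{lemma}\label{blind}
Let $x$ be $t$-blind. Then $X_i(x)=m_{i,t}(x)\le\delta/2$ for all $i\ge t$, and the function $f_0(x,\cdot)$ depends on the secret words only through $\mathcal K_t$.
\end{lemma}

\begin{proof}
For $i\ge t$ and $k>t$ we have $\xi_{i,k}(x)+k\gamma\ge(t+1)\gamma\ge\xi_{i,t}(x)+t\gamma$. Hence $m_{i,k}(x)=m_{i,t}(x)$ and $q_{i,k}(x)=0$. Also $m_{i,t}(x)\le(n+1)\gamma\le\delta/2$.

It follows that $\mathcal K_t$ determines every $m_{i,k}(x)$, and therefore $c$, $q$, $\chi$ and $\beta$ at $x$. For $i>t$ we have $\chi_i(x)=0$. So the $i$th part of \eqref{Phi} depends on $y$ only through the functions $m_{i,k}$ with $k\le t$, which $\mathcal K_t$ determines. For $i\le t$ the whole word $s_i$ belongs to $\mathcal K_t$.
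\end{proof}

We can now prove the first main result.

\begin{theorem}\label{lowmono}
For each $\tau\in(0,1)$ there are $c_\tau>0$ and $N_\tau$ with the following property. For all $N\ge N_\tau$, $M\ge1$ and $L,D>0$, there is a finite-dimensional simplex $C$ of diameter at most $D$ such that, for every $(N,M)$-algorithm, some monotone bifunction satisfying (A1)--(A3) forces the output $\hat x$ to satisfy
\[
\Gap(\hat x)\ge c_\tau\,\frac{LD^\tau}{N^{\tau^2/2}(\ln N)^6}
\]
with probability at least $9/10$.
\end{theorem}

\begin{proof}
Let $n=2^\ell$ be the least power of two exceeding $N$, and take $K\ge10nMR/\gamma$. By adding idle rounds, we may assume that there are exactly $n-1$ rounds. We regard the output as a query in round $n$. Choose all secret letters independently and uniformly.

\smallskip\noindent{\bf Step 1:} Consider a simulated run. Its round $t$ is answered using the bifunction obtained by replacing every letter outside $\mathcal K_t$ by $1$. A query $x$ in round $t$ of this run is a function of $\mathcal K_{t-1}$ and the seed. So it is independent of the $t$th letters of $s_t,\dots,s_n$. By \eqref{mass},
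\[
\mathbb E\sum_{i\ge t}\xi_{i,t}(x)\le R/K .
\]
By Markov's inequality, $x$ fails to be $t$-blind with probability at most $R/(K\gamma)$. Hence, with probability at least $9/10$, every query in every round $t$ is $t$-blind.

\smallskip\noindent{\bf Step 2:} On this event, Lemma \ref{blind} shows that all simulated answers are correct. The simulated run therefore coincides with the real one, and $X_n(\hat x)\le\delta/2$. By Lemma \ref{gap},
\[
\Gap(\hat x)\ge\frac R{2\ell}-1\ge\frac R{4\ell}.
\]
By averaging, some fixed choice of the secret words gives this bound with probability at least $9/10$ over the seed.

\smallskip\noindent{\bf Step 3:} By Lemmas \ref{mono} and \ref{holder}, $f_0$ is monotone and satisfies (A1)--(A3) with $L_0=144\,\ell R/\delta^2$, on a set of diameter at most $D_0=2R$. For an absolute constant $c_0>0$,
\begin{equation}\label{ratio}
\frac{R/(4\ell)}{L_0D_0^\tau}\ge\frac{c_0}{\ell^6R^\tau}=\frac{c_0}{\ell^6n^{\tau^2/2}}.
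\end{equation}
Since $n\le2N$, rescaling the set and the bifunction completes the proof.
\end{proof}

\subsection{Pseudomonotone problems}

We now join about $R^2/\ell^4$ copies of the monotone problem in such a way that they must be solved one after another. First we modify $f_0$, so that a solved copy takes the simple form $Y(x)-Y(y)$.

On $C_0$, put
\[
Y=\min\{2X_n,\,X_n+1\},\qquad\hat m_k=2m_{n,k}\quad(k\le n),\qquad\hat m_{n+1}=Y .
\]
These functions are concave, and $\hat m_k$ is nonincreasing in $k$. For $1\le k\le n+1$, let
\[
\hat P_0=0,\quad\hat P_k=(Y+1-\hat m_k)_+,\quad\hat q_k=\hat P_k-\hat P_{k-1},\quad\hat\chi=[2X_n/\delta-1]_0^1 .
\]
Then $\hat q_k\ge0$ and $\sum_k\hat q_k=1$. Also $\hat m_k\ge Y+1-\hat P_k$, with equality if $\hat q_k>0$. Define
\[
\hat f(x,y)=\sum_{k=1}^{n+1}\hat q_k(x)\Big(\hat m_k(x)-\min\{\hat m_k(y),\ \hat\chi(x)Y(y)+5\}\Big),\qquad f_1=f_0+\hat f .
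\]

\begin{lemma}\label{module}
The bifunction $f_1$ has the following properties, with absolute implied constants.
\begin{enumerate}
\item[\rm(1)] It satisfies (A1)--(A3) with constant $O(\ell^5R)$, and $|f_1|=O(\ell^3R)$.
\item[\rm(2)] If $Y(x)\ge3$, then $f_1(x,y)=Y(x)-Y(y)$.
\item[\rm(3)] If $Y(y)\ge3$, then $f_1(x,y)\le\max\{Y(x)-Y(y),-1\}$.
\item[\rm(4)] For all $x,y$, either $f_1(x,y)+f_1(y,x)\le0$, or one of these two values is at most $-1$.
\item[\rm(5)] For each $x$, the set $C_0$ has a vertex $v$ with $f_1(x,\alpha v)\le Y(x)+2-\alpha R/(2\ell)$ for all $\alpha\in[0,1]$.
\item[\rm(6)] If $x$ is $t$-blind, then $Y(x)\le\delta$, and $\mathcal K_t$ determines $Y(x)$ and $f_1(x,\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $Y(x)\ge3$. Then $X_n(x)\ge2$, so $\hat\chi(x)=1$ and $\hat m_k(x)\ge Y(x)+1$ for $k\le n$. Thus $\hat q_{n+1}(x)=1$. Also $f_0(x,\cdot)=0$ by Lemma \ref{price}(2). This proves (2).

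(1) Condition (A2) is clear. Condition (A1) holds because $\hat q_k>0$ implies $\hat m_k\le Y+1\le\hat\chi Y+5$. Hence $\hat f(x,y)=\hat\Phi(x,x)-\hat\Phi(x,y)$, where
\[
\hat\Phi(x,y)=\hat\chi(x)Y(y)+\sum_k\hat q_k(x)\min\{\hat m_k(y)-\hat\chi(x)Y(y),\,5\}.
\]
Use the notation of the proof of Lemma \ref{holder}. The first term lies in $[0,3R]$ and changes by $O(Ru/\delta)$. The second lies in $[0,5]$. Since $\Delta\hat P_k\le2u+2\sqrt n\,\eta$, the same summation by parts shows that it changes by $O(\sqrt n\,\eta+Ru/\delta)$. Thus $\Delta\hat\Phi=O(R\eta^\tau/\delta)$. Combine this with Lemma \ref{holder}.

(3) By (2) we may assume $Y(x)<3$. Monotonicity gives $f_0(x,y)\le-f_0(y,x)=0$. If $\hat q_k(x)>0$, then $\hat m_k(x)\le Y(x)+1$, so $\hat m_k(x)-5\le-1$. Moreover, $\hat m_k(x)-\hat m_k(y)\le Y(x)-Y(y)$. For $k\le n$ this follows from $\hat m_k(y)\ge Y(y)+1$, and for $k=n+1$ it is an identity. Averaging over $k$ proves (3).

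(4) If $Y(x)\ge3$ or $Y(y)\ge3$, use (2) and (3). Otherwise the minimum in the definition of $\hat f(x,y)$ is at least $Y(y)+1-\hat P_k(y)$, and likewise for $\hat f(y,x)$. With $E_k=\hat P_k(x)-\hat P_k(y)$, we get
\[
\hat f(x,y)+\hat f(y,x)\le-\sum_k(E_k-E_{k-1})E_k\le0 .
\]
Now use Lemma \ref{mono}.

(5) We always have $f_0\le1$ and $\hat f(x,y)\le Y(x)+1$. If $X_n(x)<\delta$, apply Lemma \ref{gap}. Otherwise $\hat\chi(x)=1$, and $v=v_{n,s_n}$ gives $\hat\Phi(x,\alpha v)\ge Y(\alpha v)\ge\alpha R$.

(6) By Lemma \ref{blind}, $\hat m_t(x)=\dots=\hat m_{n+1}(x)\le\delta$. So $\hat\chi(x)=0$, and $\hat q_k(x)=0$ for $k>t$. Thus $\hat f(x,\cdot)$ involves only the first $t$ letters of $s_n$, while $f_0(x,\cdot)$ is covered by Lemma \ref{blind}.
\end{proof}

Let $J=\lfloor R^2/(64\ell^4)\rfloor$, so that $1\le J\le n$. Put
\[
C=\Big\{(x_1,\dots,x_J):\ x_j\in\alpha_jC_0\text{ for some }\alpha\in\mathbb R^J_+\text{ with }\|\alpha\|\le1\Big\}\subset C_0^J .
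\]
This set is compact and convex, with diameter at most $2R$. Give each of the $J$ copies its own secret words. Write $Y_j(x)$ and $f^j(x,y)$ for $Y(x_j)$ and $f_1(x_j,y_j)$ in the $j$th copy. Define
\[
G_j(x)=e^{3-Y_j(x)},\qquad S_j=G_1+\dots+G_j,\qquad S_0=0 .
\]
The \emph{stage} $\sigma(x)$ is the least $j<J$ with $S_j(x)\ge1$, or $J$ if there is none. Define a probability vector $\pi(x)$ by
\[
\pi_j=G_j\quad(j<\sigma),\qquad\pi_\sigma=1-S_{\sigma-1},\qquad\pi_j=0\quad(j>\sigma).
\]
Our bifunction is
\begin{equation}\label{final}
f(x,y)=\frac{F(x,y)}{\|\pi(x)\|},\qquad F(x,y)=\sum_{j=1}^J\pi_j(x)f^j(x,y).
\end{equation}
For $j<\sigma(x)$ we have $G_j(x)<1$, that is, $Y_j(x)>3$. So Lemma \ref{module}(2) gives
\begin{equation}\label{solved}
f^j(x,y)=Y_j(x)-Y_j(y)\quad\text{for }j<\sigma(x).
\end{equation}

\begin{lemma}\label{pseudo}
The bifunction \eqref{final} is pseudomonotone on $C$ and satisfies (A1)--(A3) with constant $O(\ell^5R)$. If $Y_J(x)\le3$, then $\Gap(x)\ge R/(4\ell)$.
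\end{lemma}

\begin{proof}
Conditions (A1) and (A2) are inherited from $f_1$.

\smallskip\noindent{\bf Step 1:} We prove pseudomonotonicity. It suffices to show, for each pair $x,y$, that one of $F(x,y)$ and $F(y,x)$ is negative, or that some combination of them with positive coefficients is nonpositive.

By symmetry assume $j:=\sigma(x)\le\sigma(y)$. The numbers $a=1-S_{j-1}(x)$ and $b=1-S_{j-1}(y)$ are positive. The inequality $1+t\le e^t$ gives
\begin{equation}\label{exp}
1+Y_i(x)-Y_i(y)\le G_i(y)/G_i(x).
\end{equation}
Together with \eqref{solved}, this yields
\begin{equation}\label{key}
F(x,y)\le a\big(1+f^j(x,y)\big)-b .
\end{equation}
In particular, $F(x,y)<0$ whenever $f^j(x,y)\le-1$.

Suppose $\sigma(y)>j$. Then $a\le G_j(x)$ and $G_j(y)<b\le1$. If $f^j(x,y)>-1$, then Lemma \ref{module}(3), \eqref{exp} and \eqref{key} give $F(x,y)\le G_j(y)-b<0$.

Suppose $\sigma(y)=j$. Then \eqref{key} also holds with $(x,a)$ and $(y,b)$ interchanged. By Lemma \ref{module}(4), either one of $F(x,y)$ and $F(y,x)$ is negative, or
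\[
\frac{F(x,y)}a+\frac{F(y,x)}b\le2-\frac ba-\frac ab\le0 .
\]

\noindent{\bf Step 2:} We verify (A3). The vector $\pi$ is a continuous function of $\mathbf Y=(Y_1,\dots,Y_J)\in\mathbb R^J$. Indeed, $\pi_j=\min\{G_j,(1-S_{j-1})_+\}$ for $j<J$, and $\pi_J=(1-S_{J-1})_+$. The sets $\{S_j<1\}$ are convex, so each segment in $\mathbb R^J$ splits into finitely many pieces of constant stage. Differentiating on such a piece gives
\[
\|d\pi\|\le2\sum_{j<\sigma}\pi_j|dY_j|\le2\|\pi\|\,\|d\mathbf Y\| .
\]
Hence $\nu=\pi/\|\pi\|$ is a $2$-Lipschitz function of $\mathbf Y$.

On $C$ we have $\|\mathbf Y\|\le R+2\sqrt J\le3R$. Since $J\le n$, the bounds \eqref{X1} and \eqref{X2} hold for $\mathbf Y$ with an extra factor $2$, by the same argument. Thus $\nu$ is $\tau$-H\"older on $C$ with constant $O(1)$, and $\mathbf Y$ is $\tau$-H\"older with constant $O(R)$. Now write
\[
f(x,y)=\langle\nu(x),\mathbf Y(x)-\mathbf Y(y)\rangle+\sum_{j=1}^J\nu_j(x)\big(f^j(x,y)-Y_j(x)+Y_j(y)\big).
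\]
The first term has H\"older constant $O(R)$. Each summand of the second has H\"older constant $O(\ell^5R)$ by Lemma \ref{module}(1). By \eqref{solved}, only the summand $j=\sigma(x)$ can be nonzero. So a difference of two values of $f$ involves at most two summands, and (A3) follows.

\smallskip\noindent{\bf Step 3:} Let $Y_J(x)\le3$. Then $\pi_j\le G_j$ at $x$ for every $j$, so $Y_j\le3+\ln(1/\pi_j)$ whenever $\pi_j>0$. Hence
\[
\sum_j\pi_j(Y_j+2)\le5+\ln J\le2\ell .
\]
Let $v_j$ be the vertex given by Lemma \ref{module}(5) for $x_j$, and put $y=(\nu_j(x)v_j)_j\in C$. Since $\|\nu\|=1$ and $\|\pi\|\ge J^{-1/2}$,
\[
f(x,y)\le2\ell\sqrt J-\frac R{2\ell}\le-\frac R{4\ell}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lowpseudo}
For each $\tau\in(0,1)$ there are $c_\tau>0$ and $N_\tau$ with the following property. For all $N\ge N_\tau$, $M\ge1$ and $L,D>0$, there is a finite-dimensional compact convex set $C$ of diameter at most $D$ such that, for every $(N,M)$-algorithm, some pseudomonotone bifunction satisfying (A1)--(A3) forces the output $\hat x$ to satisfy
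\[
\Gap(\hat x)\ge c_\tau\,\frac{LD^\tau}{N^{\tau^2/(2+2\tau)}(\ln N)^7}
\]
with probability at least $9/10$.
\end{theorem}

\begin{proof}
Choose the least $\ell$ with $Jn>N$. It meets our standing requirements when $N$ is large. Take $K\ge10JnMR/\gamma$, and choose all secret letters independently and uniformly. Add idle rounds so that the output is a query in round $Jn$.

Label the rounds as $(j-1)n+t$, with $1\le j\le J$ and $1\le t\le n$. In such a round of the simulated run, retain all words of the copies $1,\dots,j-1$ and the data $\mathcal K_t$ of copy $j$. Replace all other letters by $1$. As in Theorem \ref{lowmono}, the component $x_j$ of a query in this round fails to be $t$-blind with probability at most $R/(K\gamma)$.

If $x_j$ is $t$-blind, then $G_j(x)>1$ by Lemma \ref{module}(6). So $\sigma(x)\le j$, and the later copies do not enter $f(x,\cdot)$. By Lemma \ref{module}(6) again, the simulated answer is correct. Thus, with probability at least $9/10$, the two runs coincide and $Y_J(\hat x)\le\delta$. Lemma \ref{pseudo} then gives $\Gap(\hat x)\ge R/(4\ell)$.

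Fix the secret words by averaging. As in \eqref{ratio}, the gap after rescaling is at least a constant times $LD^\tau\ell^{-6}n^{-\tau^2/2}$. By the minimality of $\ell$, we have $n^{1+\tau}=O(\ell^4N)$ and $\ell=O(\ln N)$. Since $4\tau^2/(2+2\tau)\le1$, the theorem follows.
\end{proof}

\section{Application to saddle point and dual problems}

The dual, or Minty, problem asks for $\bar x\in C$ with $f(y,\bar x)\le0$ for all $y\in C$. For monotone $f$ satisfying (A1)--(A3), it has the same solutions as \eqref{EP} \cite{BO}. A convex-concave function $\Lambda$ gives the monotone bifunction
\[
f\big((u,v),(u',v')\big)=\Lambda(u',v)-\Lambda(u,v').
\]
This bifunction is concave in its first argument, and $\Gap$ is then the usual duality gap. In both situations no restart is needed.

\begin{corollary}\label{easy}
Assume (A1)--(A3) with $L=D=1$, and let $\bar y=\GRA(f,a,1,N)$ for some $a\in C$.
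\begin{enumerate}
\item[\rm(1)] If $f$ is monotone, then $f(z,\bar y)\le10N^{-\tau/2}$ for all $z\in C$.
\item[\rm(2)] If $f(\cdot,z)$ is concave for all $z\in C$, then $\Gap(\bar y)\le10N^{-\tau/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (1), $f(z,\bar y)\le\frac1N\sum_kf(z,y^k)\le-\frac1N\sum_kf(y^k,z)$. In case (2), $-f(\bar y,z)\le-\frac1N\sum_kf(y^k,z)$. Apply Lemma \ref{energy} with $g=0$.
\end{proof}

\begin{remark}
The rate in (1) is of the kind obtained in \cite{Sto} with two subproblems per step. We record it for comparison with Section 4, which yields three polynomial separations for every $\tau\in(0,1)$.
\begin{enumerate}
\item[(1)] A monotone EP is harder than its dual, although their solution sets coincide. Accuracy $\varepsilon$ costs $\widetilde\Omega(\varepsilon^{-2/\tau^2})$ programs for the former and $O(\varepsilon^{-2/\tau})$ for the latter.
\item[(2)] By the same margin, monotone EPs are harder than saddle point problems of the same regularity.
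\item[(3)] Pseudomonotone EPs are harder than monotone ones by the factor $\varepsilon^{-2/\tau}$, up to logarithms.
\end{enumerate}
For $\tau=1/2$, the three exponents are $4$, $8$ and $12$.
\end{remark}

\section{Conclusions}

The Lipschitz-type condition can be replaced by H\"older continuity, and we have determined the price of doing so. With restarts, the golden ratio algorithm has the optimal exponent $2/\tau^2$ for monotone problems. For pseudomonotone problems the optimal exponent is $2/\tau+2/\tau^2$.

These results concern approximate solutions on bounded sets, with bounds that are uniform over all feasible sets in a Hilbert space. The sets in Section 4 have dimension exponential in a power of $N$, and the lower bounds say nothing about a fixed dimension or about Euclidean balls. We also do not know whether the logarithmic factors in Theorems \ref{lowmono} and \ref{lowpseudo} can be removed.

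\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS 2018.
\bibitem{BC} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BS} M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, J. Optim. Theory Appl. 90 (1996), 31--43.
\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123--145.
\bibitem{CL} L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).
\bibitem{DD} D. Davis, D. Drusvyatskiy, Complexity of finding near-stationary points of convex functions stochastically, arXiv:1802.08556.
\bibitem{DGN} O. Devolder, F. Glineur, Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014), 37--75.
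\bibitem{Dia} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, COLT 2020.
\bibitem{HV} T.N. Hai, N.T. Vinh, Two new splitting algorithms for equilibrium problems, RACSAM 111 (2017), 1051--1069.
\bibitem{IS} A.N. Iusem, W. Sosa, Iterative algorithms for equilibrium problems, Optimization 52 (2003), 301--316.
\bibitem{LRS} R. Luo, A. Rodomanov, S.U. Stich, Efficient gradient methods for distributed saddle problems, arXiv:2605.18604.
\bibitem{Mal} Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020), 383--410.
\bibitem{Mas} G. Mastroeni, On auxiliary principle for equilibrium problems, in \emph{Equilibrium Problems and Variational Models}, Kluwer, 2003, 289--298.
\bibitem{Nem} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451--463.
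\bibitem{NY} A. Nemirovski, D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OX} Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021), 1--35.
\bibitem{QMN} T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749--776.
\bibitem{STV} S. Soe, M.K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.
\bibitem{Sto} F. Stonyakin et al., Inexact model: a framework for optimization and variational inequalities, Optim. Methods Softw. 36 (2021), 1155--1201.
\bibitem{Vinh} N.T. Vinh, Golden ratio algorithms for solving equilibrium problems in Hilbert spaces, arXiv:1804.01829.
\bibitem{ZS} B.H. Zhang, T. Sandholm, Exponential lower bounds on the double oracle algorithm in zero-sum games, IJCAI 2024.
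\bibitem{ZHZ} J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the saddle point problems, arXiv:1912.07481.
\end{thebibliography}

\end{document}
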